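\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\kp}{{\kappa_p}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\hth}{\hat{\bm{\theta}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bG}{\bm{G}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\begin{document}

\title{A Short Convergence Proof for the Distributed Scalable Coupled Policy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the distributed scalable coupled policy (DSCP) algorithm that Dai, Wang, Yu, and Ren proposed for networked multi-agent reinforcement learning (NMARL). Their main theorem bounds the expected step-weighted sum of squared gradient norms and shows that the gradient tends to zero, almost surely and in expectation. We give a short, self-contained proof of the full theorem. One likelihood-ratio identity yields the gradient formula, the smoothness of the objective, and the bias of the update, with no use of $Q$-functions. The error in the agents' parameter estimates is written in closed form. Finally, the cube of the gradient norm is bounded by the tail of a convergent series, which gives both limits at once. The proof covers all deterministic learning rates that are square summable but not summable. For learning rates $c_\theta/t$, it also improves the bound on the estimation error from $\mathcal{O}(\log t/t)$ to $\mathcal{O}(1/t)$.
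\end{abstract}

\section{Introduction}
In networked multi-agent reinforcement learning (NMARL), agents placed on a graph improve a common objective using information from nearby agents only. Their policies are called coupled if each policy depends on the parameters of nearby agents as well as on those of its owner.

Dai, Wang, Yu, and Ren~\cite{DWYR} designed the distributed scalable coupled policy (DSCP) algorithm for this setting. Its agents act on estimates of one another's parameters, so its updates are biased stochastic gradients. The main result of that paper, \cite[Theorem~4]{DWYR}, is that the iterates are nevertheless asymptotically stationary. Our purpose is to prove this result more simply.

\subsection{Related literature}
Qu, Wierman, and Li~\cite{QWL} obtained scalable NMARL algorithms by truncating $Q$-functions to neighborhoods. Liu, Wei, and Ying~\cite{LWY} studied the model used here, where agents move independently and interact through rewards, so that locality is exact. Aydin and Eksin~\cite{AE} considered policies that depend on other agents' parameters, which are estimated by consensus. The DSCP algorithm combines the two geometric horizons of Zhang, Koppel, Zhu, and Ba\c{s}ar~\cite{ZKZB} with the push-sum protocol~\cite{KDG,NO}. The subsequent papers~\cite{WDYR,DWWQY} analyze different algorithms, and the proof in~\cite{DWYR} is the only one we know for DSCP.

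General results on the convergence of gradients to zero are due to Bertsekas and Tsitsiklis~\cite{BT}, Orabona~\cite{Orabona}, and Li and Milzarek~\cite{LM}; see also the lemma on sequences of Alber, Iusem, and Solodov~\cite{AIS}. Such results can replace the closing part of the analysis in~\cite{DWYR}, but they take smoothness and control of the error as hypotheses. They are usually proved, as in~\cite{DWYR,LM}, by following the excursions of a sequence between two levels until a contradiction appears. In continuous time, Tao~\cite{Tao} showed by a direct estimate that a square-integrable function with bounded derivative tends to zero. The device of differentiating the cube of the function (see also~\cite[Lemma~6]{FW}) is the origin of our last step.

\subsection{Motivation}
The proof in~\cite{DWYR} rests on eight auxiliary statements. It introduces three kinds of $Q$-function and a discounted visitation distribution, and it imports the policy gradient theorem~\cite{Sutton}, an unbiasedness theorem from~\cite{ZKZB}, and mixing estimates from~\cite{NO}. The algorithm itself only multiplies observed rewards by score functions and applies a linear recursion. This suggests a question: \emph{can convergence be read directly from the update rules, without these intermediate objects?}

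\subsection{Contribution}
We show that it can. Three changes shorten the proof.

(i) \textbf{One identity for the mean update}: We regard the mean update as a function of all the agents' estimates. A likelihood-ratio identity (Lemma~\ref{lem:lr}) shows that this function is Lipschitz and that it equals the gradient when the estimates agree (Lemma~\ref{lem:mean}). Smoothness and the bias bound are then two cases of one inequality. This replaces Lemmas~1, 3, and~4, Theorems~1 and~2, and Corollary~1 of~\cite{DWYR}.

(ii) \textbf{An exact formula for the estimation error}: The error is a linear combination of past parameter increments, whose coefficients decay geometrically by the Cauchy--Schwarz inequality (Theorem~\ref{thm:track}). This replaces Lemma~2 and Theorem~3 of~\cite{DWYR} and removes a logarithm from the rate.

(iii) \textbf{A tail bound in place of excursions}: Telescoping the cube of the gradient norm gives both limits in Theorem~\ref{thm:main}. No crossing intervals are constructed.

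The proofs use only calculus and basic probability, and invoke no cited result. The individual tools are known. Likelihood-ratio differentiation is classical~\cite{Glynn,Williams}, and it is applied one reward at a time in~\cite{BB}. Discarding distant rewards before differentiating appears, for uncoupled policies, in~\cite[Lemma~8]{NPGPD}. The contraction in (ii) is the spectral gap of a reversible Markov chain~\cite{LP}. From~\cite{DWYR} we keep the use of the agents' independence, the bound on the update, the separation of a change of score from a change of law, and the standard ascent inequality.

Sections~\ref{sec:pre}--\ref{sec:alg} recall the notation, the problem, and the algorithm. Section~\ref{sec:conv} states the results, and Section~\ref{sec:end} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$-th unit vector of $\mathbb{R}^N$, and $\one$ for the all-ones vector. A joint parameter is a vector $\bth=(\theta_1,\dots,\theta_N)\in\mathbb{R}^{dN}$. A \emph{profile} $\bx=(\bx^1,\dots,\bx^N)$ assigns a joint parameter $\bx^i\in\mathbb{R}^{dN}$ to every agent $i$, and $\mx{\bx}=\max_i\|\bx^i\|$. The profile $\one\otimes\bth$ assigns $\bth$ to all agents, so $\mx{\one\otimes\bth}=\|\bth\|$. The notation $T\sim\mathrm{Geom}(1-q)$ means that $\mathbb{P}(T\ge n)=q^n$ for $n=0,1,\dots$. Iterations are indexed by $t$ and $k$, and times within a trajectory by $n$, $h$, and $\tau$.

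\subsection{Network}
The agents $\cN=\{1,\dots,N\}$ are the vertices of an undirected graph $\mathcal{G}$. Let $\cN_i^{\kappa}$ be the set of agents at distance at most $\kappa$ from $i$, and put
\[
\cN_i=\cN_i^1,\qquad \nu_i=|\cN_i|,\qquad M_\kappa=\max_i|\cN_i^\kappa|.
\]
The matrix $W=[w_{ij}]$ has $w_{ij}=1/\nu_j$ for $i\in\cN_j$ and zeros elsewhere. With $\nu=(\nu_1,\dots,\nu_N)^\top$, it satisfies
\begin{equation}\label{eq:W}
\one^\top W=\one^\top,\qquad W\nu=\nu.
\end{equation}
In particular, $W$ maps zero-sum vectors to zero-sum vectors. We set $\|v\|_\nu^2=\sum_i v_i^2/\nu_i$ and
\begin{equation}\label{eq:lambda}
\lambda=\max\{\|Wv\|_\nu:\ \one^\top v=0,\ \|v\|_\nu\le1\}.
\end{equation}

\section{The NMARL problem with coupled policies}\label{sec:problem}
\subsection{The NMARL problem setup}
The model is that of~\cite{DWYR}. The initial global state $\bm{s}_0$ has an arbitrary law $\bm{\rho}$. At time $n$, agent $i$ is in state $s_{i,n}$, draws an action $a_{i,n}$ from its policy, and draws its next state from $\mathcal{P}_i(\cdot|s_{i,n},a_{i,n})$. Different agents make these draws independently. The reward of agent $i$ is $r_{i,n}=r_i(s_{\cN_i,n},a_{\cN_i,n})$, a function of the states and actions in $\cN_i$.

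The policy $\pi_i(\cdot|s_i,\bth)$ is a probability mass function, or a density with respect to a fixed measure. It depends on $\bth$ only through the blocks $\theta_j$ with $j\in\cN_i^\kp$, where $\kp\ge1$ is fixed. For $\gamma\in(0,1)$, the objective is
\begin{equation}\label{eq:J}
J(\bth)=\sum_{n=0}^\infty\gamma^n\,\Ex_{\bth}\Big[\frac1N\sum_{l=1}^N r_{l,n}\Big],
\end{equation}
where $\Ex_{\bth}$ indicates that all agents use the parameter $\bth$.

\begin{assumption}\label{as:graph}
The graph $\mathcal{G}$ is connected.
\end{assumption}

\subsection{Samples under a profile}
During learning, the agents disagree about $\bth$. A \emph{sample under the profile} $\bx$ consists of three independent objects: a trajectory in which each agent $i$ follows $\pi_i(\cdot|s_i,\bx^i)$, a horizon $T_1\sim\mathrm{Geom}(1-\gamma)$, and a horizon $T_2\sim\mathrm{Geom}(1-\gamma^{1/2})$. We denote the corresponding expectation by $\Ex_{\bx}$, so that $\Ex_{\bth}=\Ex_{\one\otimes\bth}$. The trajectory is taken to be infinite, although the algorithm reads it only up to time $T_1+T_2$. The part of the log-likelihood of $(\bm{s},\bm{a})_{0:n}$ that depends on $\bx$ is
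\begin{equation}\label{eq:ell}
\ell_n(\bx)=\sum_{h=0}^n\sum_{j=1}^N\log\pi_j(a_{j,h}|s_{j,h},\bx^j).
\end{equation}

\section{Distributed scalable coupled policy algorithm}\label{sec:alg}
\subsection{The update direction}
For a given sample, define the local reward and the local score of agent $i$ by
\begin{align}
\bar r_{i,n}&=\frac1N\sum_{l\in\cN_i^{\kp+1}}r_{l,n},\label{eq:rbar}\\
\psi_{i,h}(\bth)&=\sum_{j\in\cN_i^\kp}\nabla_{\theta_i}\log\pi_j(a_{j,h}|s_{j,h},\bth).\label{eq:psi}
\end{align}
The update direction $\bg=(g_1,\dots,g_N)$ and its mean are
\begin{align}
g_i(\bx)&=\frac{\psi_{i,T_1}(\bx^i)}{1-\gamma}\sum_{\tau=0}^{T_2}\gamma^{\tau/2}\,\bar r_{i,T_1+\tau},\label{eq:g}\\
\bG(\bx)&=\Ex_{\bx}[\bg(\bx)].\label{eq:G}
\end{align}

\subsection{DSCP algorithm}
We now restate \cite[Algorithm~1]{DWYR}. Agent $i$ stores its parameter $\theta_{i,t}$, a weight $p_{i,t}$, and a vector $\breve\theta^i_{j,t}$ for each $j\in\cN$. Initially $p_{i,1}=1$ and $\theta_{j,1}=\breve\theta^i_{j,1}=0$. Iteration $t\ge1$ has three steps.

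\textbf{Step 1}: Agent $i$ estimates each $\theta_{j,t}$ through
\begin{equation}\label{eq:est}
p_{i,t+1}=\sum_l w_{il}p_{l,t},\qquad
\hat\theta^i_{j,t}=\frac{\sum_l w_{il}\breve\theta^l_{j,t}}{p_{i,t+1}}.
\end{equation}
Let $\hth_t$ be the profile whose $i$-th entry is $(\hat\theta^i_{1,t},\dots,\hat\theta^i_{N,t})$.

\textbf{Step 2}: The agents draw a sample under $\hth_t$, evaluate $\bg_t=\bg(\hth_t)$ on it, and set
\begin{equation}\label{eq:step}
\bth_{t+1}=\bth_t+\eta_t\bg_t.
\end{equation}

\textbf{Step 3}: With $\Delta_{j,t}=\theta_{j,t+1}-\theta_{j,t}$, agent $i$ sets
\begin{equation}\label{eq:breve}
\breve\theta^i_{j,t+1}=\sum_l w_{il}\breve\theta^l_{j,t}+Nw_{ij}\Delta_{j,t}.
\end{equation}

Let $\mathcal{F}_t$ be generated by the samples of the first $t-1$ iterations. Both $\bth_t$ and $\hth_t$ are $\mathcal{F}_t$-measurable. The next assumption records the sampling protocol of~\cite{DWYR}.

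\begin{assumption}\label{as:sample}
Conditionally on $\mathcal{F}_t$, iteration $t$ uses a fresh sample under $\hth_t$. Agent $i$ sees the states and actions in $\cN_i^\kp$ at time $T_1$, the rewards in $\cN_i^{\kp+1}$ at times $T_1,\dots,T_1+T_2$, and the variables stored in $\cN_i$.
\end{assumption}

The analysis uses this assumption only through the identity $\Ex[\bg_t|\mathcal{F}_t]=\bG(\hth_t)$.

\section{Convergence analysis}\label{sec:conv}
Three further hypotheses are needed.

\begin{assumption}\label{as:reward}
All rewards are at most $R>0$ in absolute value.
\end{assumption}

\begin{assumption}\label{as:policy}
For all $j\in\cN$, $i\in\cN_j^\kp$, and $(s_j,a_j)$, the gradient $\nabla_{\theta_i}\log\pi_j(a_j|s_j,\bth)$ exists at every $\bth$, has norm at most $B>0$, and is $L$-Lipschitz in $\bth$.
\end{assumption}

\begin{assumption}\label{as:rate}
The learning rates $\eta_t>0$ are deterministic, $\sum_t\eta_t=\infty$, and $S:=\sum_t\eta_t^2<\infty$.
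\end{assumption}

Assumptions~\ref{as:graph}--\ref{as:policy} are those of~\cite{DWYR}. That paper takes $\eta_t=c_\theta/t$ with $c_\theta>0$, a special case of Assumption~\ref{as:rate}.

\subsection{Intermediate lemmas}
We use the constants $\beta=NB\sqrt{M_\kp}$ and
\begin{align}
K&=\frac{BRM_\kp M_{\kp+1}}{(1-\gamma)(1-\gamma^{1/2})\sqrt N},\label{eq:K}\\
\Lambda&=K\Big(\frac LB+\frac{2\beta}{1-\gamma^{1/2}}\Big).\label{eq:Lambda}
\end{align}

\begin{lemma}\label{lem:lr}
Let Assumption~\ref{as:policy} hold. Let $f$ be a bounded measurable vector-valued function of $(\bm{s},\bm{a})_{0:n}$, and let $\bx_\xi=\bx+\xi\bu$ for profiles $\bx,\bu$ and $\xi\in\mathbb{R}$. Then
\begin{align}
\Big|\frac{d}{d\xi}\ell_n(\bx_\xi)\Big|&\le\beta(n+1)\mx{\bu},\label{eq:score}\\
\frac{d}{d\xi}\Ex_{\bx_\xi}[f]&=\Ex_{\bx_\xi}\Big[f\,\frac{d}{d\xi}\ell_n(\bx_\xi)\Big].\label{eq:lr}
\end{align}
\end{lemma}

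This is the usual likelihood-ratio identity. Because it is stated for profiles, it applies both when the agents move together and when they disagree.

\begin{lemma}\label{lem:mean}
Let Assumptions~\ref{as:reward} and~\ref{as:policy} hold. For all profiles $\bx,\bx'$ and all $\bth\in\mathbb{R}^{dN}$:\\
(i) $\|\bg(\bx)\|\le K$ on every sample;\\
(ii) $\|\bG(\bx)-\bG(\bx')\|\le\Lambda\mx{\bx-\bx'}$;\\
(iii) $J$ is differentiable and $\nabla J(\bth)=\bG(\one\otimes\bth)$.
\end{lemma}

Lemma~\ref{lem:mean} is all that we need to know about the environment. It shows that $\nabla J$ is bounded by $K$ and is $\Lambda$-Lipschitz. It also shows that the bias of $\bg_t$ is at most $\Lambda\varepsilon_t$, where
\[
\varepsilon_t=\mx{\hth_t-\one\otimes\bth_t}.
\]

\subsection{Main results}
The first result controls the estimation error $\varepsilon_t$.

\begin{theorem}\label{thm:track}
Let Assumptions~\ref{as:graph}--\ref{as:rate} hold. Then $\lambda<1$ and, on every realization,
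\begin{equation}\label{eq:track}
\varepsilon_t\le 2N^2K\sum_{k=1}^{t-1}\lambda^{t-k}\eta_k\qquad(t\ge1).
\end{equation}
If $\eta_t=c_\theta/t$, then $\varepsilon_t\le 2N^2Kc_\theta/\big((1-\lambda)^2t\big)$.
\end{theorem}

The last bound is $\mathcal{O}(M_\kp M_{\kp+1}/t)$, whereas \cite[Theorem~3]{DWYR} has an additional factor $1+\log t$. The second result contains \cite[Theorem~4]{DWYR}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:graph}--\ref{as:rate} hold, and put
\begin{equation}\label{eq:Jsup}
J_{\sup}(M_\kp,M_{\kp+1})=\frac{2R}{1-\gamma}+\frac{2N^2K^2\Lambda S}{1-\lambda}.
\end{equation}
This constant is positive and increasing in both arguments, and the DSCP iterates satisfy
\begin{align}
&\Ex\Big[\sum_{t=1}^\infty\eta_t\|\nabla J(\bth_t)\|^2\Big]\le J_{\sup}(M_\kp,M_{\kp+1}),\label{eq:sum}\\
&\lim_{t\to\infty}\|\nabla J(\bth_t)\|=0\quad\text{almost surely},\label{eq:as}\\
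&\lim_{t\to\infty}\Ex\big[\|\nabla J(\bth_t)\|\big]=0.\label{eq:mean}
\end{align}
\end{theorem}

As in~\cite{DWYR}, the other problem data are held fixed when $J_{\sup}$ is viewed as a function of the two neighborhood sizes. Its monotonicity is visible from \eqref{eq:K} and \eqref{eq:Lambda}.

\begin{remark}
For $\kp=1$, \cite[Remark~5]{DWYR} lets the agents use the true parameters. The proof of Theorem~\ref{thm:main} covers this variant, with $\varepsilon_t=0$.
\end{remark}

\subsection{Extended results for a larger reward radius}
The same argument handles rewards with a longer range.

\begin{corollary}\label{cor:radius}
Let Assumptions~\ref{as:graph}--\ref{as:rate} hold, but let $r_i$ depend on the states and actions in $\cN_i^{\kappa_r}$ for some $\kappa_r\ge1$. Replace $\kp+1$ by $\kp+\kappa_r$ in \eqref{eq:rbar} and in Assumption~\ref{as:sample}. Then Theorems~\ref{thm:track} and~\ref{thm:main} hold with $M_{\kp+\kappa_r}$ in place of $M_{\kp+1}$.
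\end{corollary}

This recovers \cite[Corollary~2]{DWYR}, without its restriction $\kappa_r\le\kp$.

\section{Conclusions}\label{sec:end}
The stationarity theorem for the DSCP algorithm follows from two facts. The update is bounded and its mean is a Lipschitz extension of the gradient to profiles, and the parameter estimates forget old errors geometrically. Two telescoping sums, one for $J$ and one for $\|\nabla J\|^3$, then finish the proof. We have not tried to optimize the dependence of the constants on $N$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:lr}}
\begin{IEEEproof}
By Assumption~\ref{as:policy}, $\log\pi_j$ is finite and continuously differentiable in $\bth$. Its gradient has at most $M_\kp$ nonzero blocks, each of norm at most $B$. The sum \eqref{eq:ell} has $N(n+1)$ terms, which gives \eqref{eq:score}.

The initial law and the transitions do not depend on the profile, so
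\[
\Ex_{\bx_\xi}[f]=\Ex_{\bx}\big[f\,e^{\ell_n(\bx_\xi)-\ell_n(\bx)}\big].
\]
By \eqref{eq:score}, the integrand and its derivative in $\xi$ are uniformly bounded for $\xi$ in a bounded interval. Differentiating under the expectation gives \eqref{eq:lr}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:mean}}
\begin{IEEEproof}
(i) Insert $|\bar r_{i,n}|\le RM_{\kp+1}/N$ and $\|\psi_{i,h}\|\le BM_\kp$ into \eqref{eq:g}. This gives $\|g_i(\bx)\|\le K/\sqrt N$ for each $i$.

(ii) Put $\delta=\mx{\bx-\bx'}$. Since $\psi_{i,h}$ is $LM_\kp$-Lipschitz, the computation in (i) also gives $\|\bg(\bx)-\bg(\bx')\|\le KL\delta/B$ on every sample. For fixed horizons, $f=\bg(\bx')$ is a function of $(\bm{s},\bm{a})_{0:T_1+T_2}$ bounded by $K$. Integrate \eqref{eq:lr} from $\bx'$ to $\bx$, use \eqref{eq:score}, and average over the horizons:
\[
\|\Ex_{\bx}[f]-\Ex_{\bx'}[f]\|\le K\beta\delta\,\Ex[T_1+T_2+1]\le\frac{2K\beta\delta}{1-\gamma^{1/2}}.
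\]
Adding the two bounds proves (ii).

(iii) Given $\bm{s}_0$, the agents' trajectories are independent, and the law of the $j$-th one involves $\bth$ only through $\pi_j$. If $l\notin\cN_i^{\kp+1}$, then no $j\in\cN_l$ is within distance $\kp$ of $i$, so $\Ex_{\bth}[r_{l,n}]$ does not depend on $\theta_i$. Moreover, the gradient of $\ell_n(\one\otimes\bth)$ in $\theta_i$ is $\sum_{h=0}^n\psi_{i,h}(\bth)$. Hence \eqref{eq:lr} gives
\begin{align*}
\nabla_{\theta_i}\Ex_{\bth}\Big[\frac1N\sum_{l=1}^N r_{l,n}\Big]
&=\nabla_{\theta_i}\Ex_{\bth}[\bar r_{i,n}]\\
&=\sum_{h=0}^n\Ex_{\bth}[\bar r_{i,n}\psi_{i,h}(\bth)].
\end{align*}
This is $\mathcal{O}(n+1)$ uniformly in $\bth$, so \eqref{eq:J} can be differentiated term by term. Writing $n=h+\tau$, we obtain the absolutely convergent series
\begin{equation}\label{eq:grad}
\nabla_{\theta_i}J(\bth)=\sum_{h,\tau\ge0}\gamma^{h+\tau}\,\Ex_{\bth}[\bar r_{i,h+\tau}\psi_{i,h}(\bth)].
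\end{equation}
In $g_i(\one\otimes\bth)$, the product $\bar r_{i,h+\tau}\psi_{i,h}(\bth)$ occurs with weight $\gamma^{\tau/2}/(1-\gamma)$ exactly when $T_1=h$ and $T_2\ge\tau$. This event is independent of the trajectory and has probability $(1-\gamma)\gamma^{h+\tau/2}$. Thus $\Ex_{\bth}[g_i(\one\otimes\bth)]$ is also the series \eqref{eq:grad}. These partial gradients are continuous by (ii), so $J$ is differentiable.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:track}}
\begin{IEEEproof}
By the Cauchy--Schwarz inequality,
\[
\|Wv\|_\nu^2=\sum_i\frac1{\nu_i}\Big(\sum_{j\in\cN_i}\frac{v_j}{\nu_j}\Big)^2
\le\sum_i\sum_{j\in\cN_i}\frac{v_j^2}{\nu_j^2}=\|v\|_\nu^2.
\]
Equality requires $v_j/\nu_j$ to be constant on each $\cN_i$, and hence on the connected graph. For a zero-sum vector this forces $v=0$. The maximum in \eqref{eq:lambda} is over a compact set, so $\lambda<1$.

Let $p_t=(p_{1,t},\dots,p_{N,t})^\top=W^{t-1}\one$. Since $W\ge0$ and $\one\ge\nu/N$ entrywise, \eqref{eq:W} gives $p_t\ge\nu/N$ and $\one^\top p_t=N$. Unrolling the recursions from their zero initial values gives
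\[
\breve\theta^i_{j,t}=N\sum_{k<t}[W^{t-k}]_{ij}\Delta_{j,k},\qquad
\theta_{j,t}=\sum_{k<t}\Delta_{j,k}.
\]
Substituting into \eqref{eq:est} and using $p_{t+1}=W^{t+1-k}p_k$, we get
\begin{equation}\label{eq:exact}
\hat\theta^i_{j,t}-\theta_{j,t}
=\sum_{k<t}\frac{[W^{t+1-k}(Ne_j-p_k)]_i}{p_{i,t+1}}\,\Delta_{j,k}.
\end{equation}
The vector $v=Ne_j-p_k$ has zero sum, and $\|v\|_\nu\le\sum_l|v_l|\le2N$. Each numerator in \eqref{eq:exact} is therefore at most $2N\sqrt{\nu_i}\,\lambda^{t-k}$ in absolute value, while the denominator is at least $\nu_i/N$. So each coefficient is at most $2N^2\lambda^{t-k}$ in absolute value. Stack \eqref{eq:exact} over $j$ and use $\|\bth_{k+1}-\bth_k\|\le K\eta_k$ to obtain \eqref{eq:track}.

For the last claim, note that $1/k\le(t-k+1)/t$ when $1\le k\le t$, and that $\sum_{m\ge0}(m+1)\lambda^m=(1-\lambda)^{-2}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
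\begin{IEEEproof}
Put $z_t=\|\nabla J(\bth_t)\|$. By Lemma~\ref{lem:mean}, $\nabla J$ is $\Lambda$-Lipschitz, $z_t\le K$, $\|\bg_t\|\le K$, and $\|\bG(\hth_t)-\nabla J(\bth_t)\|\le\Lambda\varepsilon_t$. Expanding $J$ to first order along \eqref{eq:step} gives
\begin{align}
&\Ex[J(\bth_{t+1})|\mathcal{F}_t]-J(\bth_t)\notag\\
&\quad\ge\eta_t\nabla J(\bth_t)^\top\bG(\hth_t)-\tfrac12K^2\Lambda\eta_t^2\notag\\
&\quad\ge\eta_tz_t^2-K\Lambda\eta_t\varepsilon_t-\tfrac12K^2\Lambda\eta_t^2.\label{eq:ascent}
\end{align}
By \eqref{eq:track} and the Cauchy--Schwarz inequality,
\[
\sum_t\eta_t\varepsilon_t\le2N^2K\sum_{m\ge1}\lambda^m\sum_k\eta_k\eta_{k+m}
\le\frac{2N^2KS\lambda}{1-\lambda}.
\]
Take expectations in \eqref{eq:ascent}, sum over $t$, and use $|J|\le R/(1-\gamma)$. This yields
\[
\Ex\Big[\sum_t\eta_tz_t^2\Big]\le\frac{2R}{1-\gamma}+K^2\Lambda S\Big(\frac{2N^2\lambda}{1-\lambda}+\frac12\Big),
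\]
and \eqref{eq:sum} follows because $\frac12\le2N^2$.

Next, $z_k-z_{k+1}\le K\Lambda\eta_k$, and the cube is convex on $[0,\infty)$. Hence
\[
z_k^3-z_{k+1}^3\le3z_k^2(z_k-z_{k+1})\le3K\Lambda\,\eta_kz_k^2.
\]
Let $Z_t=\sum_{k\ge t}\eta_kz_k^2$. Summing gives $z_t^3\le z_m^3+3K\Lambda Z_t$ for every $m>t$. If $Z_t<\infty$, then $\inf_{m>t}z_m=0$, since $\sum_k\eta_k=\infty$. Thus, whether or not $Z_t$ is finite,
\begin{equation}\label{eq:tail}
z_t^3\le3K\Lambda Z_t.
\end{equation}
By \eqref{eq:sum}, $Z_t$ is almost surely the tail of a convergent series, and $\Ex[Z_t]$ is the tail of the convergent series $\sum_k\eta_k\Ex[z_k^2]$. Both tend to zero. Now \eqref{eq:tail} gives \eqref{eq:as}, and it gives \eqref{eq:mean} because $\Ex[z_t]\le(\Ex[z_t^3])^{1/3}$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:radius}}
\begin{IEEEproof}
The reward radius enters only in the proof of Lemma~\ref{lem:mean}. The bound on the local reward becomes $|\bar r_{i,n}|\le RM_{\kp+\kappa_r}/N$. In part (iii), if $l\notin\cN_i^{\kp+\kappa_r}$, then no $j\in\cN_l^{\kappa_r}$ is within distance $\kp$ of $i$, so $\Ex_{\bth}[r_{l,n}]$ again does not depend on $\theta_i$. All other steps are unchanged.
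\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{DWYR}
P.~Dai, D.~Wang, W.~Yu, and W.~Ren, ``Distributed scalable coupled policy algorithm for networked multi-agent reinforcement learning,'' arXiv:2512.05447, 2025.

\bibitem{QWL}
G.~Qu, A.~Wierman, and N.~Li, ``Scalable reinforcement learning of localized policies for multi-agent networked systems,'' in \emph{Proc. Learning for Dynamics and Control}, 2020.

\bibitem{LWY}
X.~Liu, H.~Wei, and L.~Ying, ``Scalable and sample efficient distributed policy gradient algorithms in multi-agent networked systems,'' arXiv:2212.06357, 2022.

\bibitem{AE}
S.~Aydin and C.~Eksin, ``Policy gradient play with networked agents in Markov potential games,'' in \emph{Proc. Learning for Dynamics and Control}, 2023.

\bibitem{ZKZB}
K.~Zhang, A.~Koppel, H.~Zhu, and T.~Ba\c{s}ar, ``Global convergence of policy gradient methods to (almost) locally optimal policies,'' \emph{SIAM J. Control Optim.}, vol.~58, no.~6, pp.~3586--3612, 2020.

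\bibitem{KDG}
D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2003.

\bibitem{NO}
A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~3, pp.~601--615, 2015.

\bibitem{WDYR}
D.~Wang, P.~Dai, W.~Yu, and W.~Ren, ``Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces,'' arXiv:2607.18554, 2026.

\bibitem{DWWQY}
P.~Dai, H.~Wang, D.~Wang, J.~Qin, and W.~Yu, ``Distributed zeroth-order policy gradient for networked multi-agent reinforcement learning from human feedback,'' arXiv:2605.15697, 2026.

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, pp.~627--642, 2000.

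\bibitem{Orabona}
F.~Orabona, ``Almost sure convergence of SGD on smooth non-convex functions,'' blog post, parameterfree.com, 2020.

\bibitem{LM}
X.~Li and A.~Milzarek, ``A unified convergence theorem for stochastic optimization methods,'' arXiv:2206.03907, 2022.

\bibitem{AIS}
Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov, ``On the projected subgradient method for nonsmooth convex optimization in a Hilbert space,'' \emph{Math. Program.}, vol.~81, pp.~23--35, 1998.

\bibitem{Tao}
G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~5, p.~698, 1997.

\bibitem{FW}
B.~Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' \emph{Amer. Math. Monthly}, vol.~123, 2016; arXiv:1411.1611.

\bibitem{Sutton}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour, ``Policy gradient methods for reinforcement learning with function approximation,'' in \emph{Advances in Neural Information Processing Systems 12}, 2000.

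\bibitem{Glynn}
P.~W. Glynn, ``Likelihood ratio gradient estimation for stochastic systems,'' \emph{Commun. ACM}, vol.~33, no.~10, pp.~75--84, 1990.

\bibitem{Williams}
R.~J. Williams, ``Simple statistical gradient-following algorithms for connectionist reinforcement learning,'' \emph{Mach. Learn.}, vol.~8, pp.~229--256, 1992.

\bibitem{BB}
J.~Baxter and P.~L. Bartlett, ``Infinite-horizon policy-gradient estimation,'' \emph{J. Artif. Intell. Res.}, vol.~15, pp.~319--350, 2001.

\bibitem{NPGPD}
``Distributed natural policy gradient primal-dual methods for constrained multi-agent reinforcement learning,'' arXiv:2612.10422, 2026.

\bibitem{LP}
D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. Providence, RI: Amer. Math. Soc., 2017.

\end{thebibliography}

\end{document}
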